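\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\noi{\noindent}
\def\conv{\operatorname{conv}}
\def\dist{\operatorname{dist}}
\newcommand{\head}[1]{\par\vspace{2mm}\noi{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\par\vspace{2mm}}
\title{Risk Aversion and Equilibria in Neyman Games with One Informed Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noi{\bf Abstract:}
One player is told a state of nature, the others are not, and a finite game is then repeated forever with observed actions. In a Neyman game each player earns a weighted mean of finitely many initial payoffs and of the long run average. Simon, Spie\.z and Toru\'nczyk proved that, with finitely many states, two risk neutral players always have an equilibrium. Which attitudes toward risk keep this true? Let each player maximise the expectation of a continuous, strictly increasing utility of earnings, and require that in equilibrium the frequencies of play converge almost surely. We prove that all Neyman games have equilibria if and only if every uninformed player has a concave utility. The utility of the informed player does not matter. Existence holds for any finite number of uninformed players and for payoffs depending continuously on a state in a compact metric space. Failure needs only two states and $2\times2$ matrices. The existence proof lets the informed player announce a payoff function that need not be her own, and it treats the initial stages and the infinite repetition by one fixed point argument. In particular, it yields the equilibria of the classical undiscounted games without any theorem of Borsuk--Ulam type.

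\vspace{4mm}
\noi{\bf Key words:} Repeated games of incomplete information, risk aversion, myopic equilibria, joint plans, approachability

\newpage
\section{Introduction}

Consider the following situation. A state $k\in K$ is drawn once and for all, and it is shown to Player One only. She and one or more uninformed players then play a finite game infinitely often. Everybody sees the actions, and the stage payoffs, which are not shown, depend on $k$. The earnings of Player $n$ give a weight $\lambda^n_t$ to each of the stages $t=1,\dots,T$ and the remaining weight to the long run average.

For two players, finitely many states and $T=0$, this is the undiscounted game of Aumann and Maschler (1995). Hart (1985) described its equilibrium payoffs. That there are any was shown by Sorin (1983) for two states, and in general by Simon, Spie\.z and Toru\'nczyk (1995) through a new theorem of Borsuk--Ulam type. We refer to these three authors as SST. Answering a question of A.~Neyman, SST (2018) extended existence to every $T$, and called the games {\em Neyman games}. They cut the game at stage $T$, took the continuation payoffs from their theorem of 1995, convexified these by lotteries, and solved the first $T$ stages by a {\em myopic equilibrium}. In a myopic equilibrium the payoffs of the actions depend on the strategy profile, but are held fixed when a player compares one action with another.

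Their general result on game trees, Theorem 3 of SST (2018), passes each continuation payoff through an arbitrary continuous increasing function. In the application to Neyman games these functions are affine. This suggests a question that seems not to have been raised. Suppose that Player $n$ maximises the expectation of $g^n(\mbox{earnings})$, where $g^n$ is continuous and strictly increasing. For which utilities $g^n$ does every Neyman game have an equilibrium? The theorem on game trees does not decide this, because the utilities change the equilibria of the continuation game too.

The answer is that {\em every uninformed player must have a concave utility, and nothing else is needed} (Theorem 3). Here, so that earnings are defined, the frequencies of play are required to converge almost surely in equilibrium. The positive half is a case of Theorem 2. That theorem allows any number of uninformed players, a compact metric space of states, and continuous utilities of the whole vector of frequencies, quasi-convex for the informed player and concave for the others. The negative half holds for any failure of concavity, however slight, and it excludes $\epsilon$-equilibria for small $\epsilon$ as well.

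Why do the two sides differ? To satisfy Player One in two states at once, the play may have to divide its time between two outcomes. To an uninformed player each of these outcomes is a bet on the state, and if he likes risk he may prefer one of the bets to the compromise. A lottery between the two outcomes is no substitute for the division of time, since Player One can walk away after seeing its result.

The existence proof does not use the theorem of 1995. SST (2018) stress how unlike the proofs for finite and for undiscounted games are, and they do not attempt to merge them. It turns out that they can be merged. We explain the idea for two risk neutral players with matrices $A^k$ and $B^k$, finite $K$ and $T=0$. For $q\in\Delta(K)$ let $A(q)=\sum_kq^kA^k$, and define $B(q)$ likewise. The hard requirement on Player One's payoff vector $y\in\R^K$ is that $y\cdot q$ be at least the value of $A(q)$ for all $q$ at once.

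Let Player One announce one of finitely many points $q$. The announcement gives Player Two a conditional probability $v$, and it is followed by a Nash equilibrium $(\xi_q,\tau_q)$ of the bimatrix game $(A(q),B(v))$. So she must behave as if her matrix were $A(q)$. In each state she makes an announcement that is best for her true matrix, taking the pairs $(\xi_q,\tau_q)$ as given. This is a myopic equilibrium condition, and one fixed point delivers all of these objects. Her payoff in state $k$ is $y^k=\max_q\xi_qA^k\tau_q$. Hence for every available $q$, {\em whether it is used or not},
$$y\cdot q\ \ge\ \xi_qA(q)\tau_q\ =\ \max_\xi\,\xi A(q)\tau_q\ \ge\ \mbox{value of }A(q).$$
It remains only to let the announcements become dense. We have not seen this argument in the literature.

Other extensions of the theorem of 1995 go in different directions. Renault (2000) and SST (2002) allow certain kinds of imperfect monitoring. Renault (2001) studies three players of whom two are informed. SST (2020) replace the convexity of continuation payoffs by a homological spanning property. Neyman (2026, \S7) reports the existence of robust equilibria, again for two players. The closest work on non-linear payoffs is that of Castellon Koltun, Lehrer and Solan (2025). They determine the maxmin of zero-sum games with tail-measurable payoffs and show that the value may fail to exist. So it was known that some non-linear payoffs destroy equilibria; we determine exactly which utilities of earnings do so. For finite $K$, parts of our positive result could presumably also be reached by adapting the method of 1995.

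We borrow several tools. A signal followed by an agreed sequence of actions is the joint plan of Aumann, Maschler and Stearns, and product distributions were used in such plans by Sorin (1983). The informed player is punished as in Blackwell (1956), and the others by reversion to a stage equilibrium, as in Friedman (1971). We use the distributional strategies of Milgrom and Weber (1985), and our passage to the limit resembles that of Manelli (1996) for signalling games.

Section 2 introduces full menus, which take the place of individual rationality. Section 3 contains the fixed point argument. In Section 4 we build equilibria of the repeated game and state the characterisation. Section 5 gives the counterexample that completes it, recovers the classical joint plans, and ends with some questions.

\section{Full menus}

Let $N$ be a finite set of at least two players, one of whom is Player One. Player $n$ has a finite non-empty set $I_n$ of actions, and $I=\prod_{n\in N}I_n$. We regard $\Delta(I)$ as a subset of the Euclidean space $\R^I$; its diameter is at most $\sqrt2$. Let $X\subseteq\Delta(I)$ be the compact set of product distributions, identified with $\prod_n\Delta(I_n)$.

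\head{Convention.} For $x\in X$ we write $x^n$ for the mixed action of Player $n$, and $(\xi,x^{-n})$ for the result of replacing it by $\xi\in\Delta(I_n)$. A vector $\ell\in\R^I$ is read as a payoff function, with expectation $\ell\cdot x$. In repeated play, $e_t\in\R^I$ is the unit vector of the action profile of stage $t$, and $\varphi_m=\frac1m\sum_{t\le m}e_t$ is the vector of frequencies.

\head{Definition.} A compact set $D\subseteq X$ is a {\em full menu} if for every $\ell\in\R^I$ there is an $x\in D$ such that
\begin{equation}\label{full}
\ell\cdot(\xi,x^{-1})\le\ell\cdot x\qquad\mbox{for all }\xi\in\Delta(I_1).
\end{equation}

So whichever payoff function Player One claims, the menu has an item in which she makes a best reply. The next lemma says that in the long run she can be confined to mixtures of the items. The other players need no correlation to do this.

\head{Lemma 1.} Let $D$ be a full menu. In the infinite repetition with observed actions, the players $n\ne1$ have behaviour strategies such that, however Player One plays,
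$$\E\,\dist(\varphi_m,\conv D)^2\le 2/m\qquad\mbox{for all }m\ge1.$$

\head{Proof:} This is the argument of Blackwell (1956). Let $c_m$ be the point of $\conv D$ nearest to $\varphi_m$, and put $\ell=\varphi_m-c_m$ and $d_m=\Vert\ell\Vert$. The first stage is played arbitrarily. At stage $m+1$ each Player $n\ne1$ uses $x^n$, where $x\in D$ is a point fixed in advance that satisfies (\ref{full}) for this $\ell$. Given the past, including what Player One knows, the expectation of $\ell\cdot e_{m+1}$ is at most $\ell\cdot x$. Also $\ell\cdot x\le\ell\cdot c_m$, because $c_m$ is the nearest point. Since
$$(m+1)^2d_{m+1}^2\le\Vert m\ell+e_{m+1}-c_m\Vert^2\le m^2d_m^2+2m\,\ell\cdot(e_{m+1}-c_m)+2$$
and $d_1^2\le2$, induction gives $\E\,m^2d_m^2\le2m$.\eop

\section{Game Trees and Announcements}

Let $K$ be a compact metric space with a Borel probability $p_0$. Let $T\ge0$, and let $H=I^T$ be the set of histories of the first $T$ stages, a single point if $T=0$. For all $h\in H$ and $n\in N$ we are given a continuous function
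$$u^n_h:K\times\Delta(I)\to\R .$$
In this section the game is cut short. Player One learns $k$, and $T$ stages are played with observed actions. After the history $h$ she selects a point $x_h$ from a menu $D_h$, and Player $n$ receives $u^n_h(k,x_h)$. The menus are among the unknowns.

Let $S_n$ be the finite set of functions from $\bigcup_{0\le t<T}I^t$ to $I_n$. For $s\in S_n$ put $s[h]=1$ if all the actions of Player $n$ in $h$ agree with $s$, and $s[h]=0$ otherwise. For $\nu\in\Delta(S_n)$ put $\nu[h]=\sum_s\nu(s)s[h]$. Given $\mu^n\in\Delta(S_n)$ for all $n\ne1$, let
$$\mu[h]=\prod_{n\ne1}\mu^n[h],\qquad \mu^{-n}[h]=\prod_{n'\ne1,n}\mu^{n'}[h].$$
If Player One uses $s\in S_1$, the history $h$ then has probability $s[h]\mu[h]$.

We describe the behaviour of Player One by a probability $\theta$ on $K\times S_1\times X^H$ whose marginal on $K$ is $p_0$. The points of this space are written $(k,s,x)$, with $x=(x_h)_{h\in H}$. Given $\theta$, the $\mu^n$, and non-empty compact sets $D_h\subseteq X$, define
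$$y_h(k)=\max_{x'\in D_h}u^1_h(k,x'),\qquad V(k)=\max_{s\in S_1}\sum_hs[h]\,\mu[h]\,y_h(k),$$
$$z^n_h=\int s[h]\,u^n_h(k,x_h)\,d\theta\qquad(n\ne1).$$

\head{Theorem 1.} Assume that $u^n_h(k,\cdot)$ is concave for all $n\ne1$, $h$ and $k$. Then there are full menus $D_h$, mixed strategies $\mu^n$ $(n\ne1)$ and a probability $\theta$ as above with the following properties.
\begin{itemize}
\item[(a)] For $\theta$-almost all $(k,s,x)$, one has $x_h\in D_h$ for every $h$, and
$$\sum_hs[h]\,\mu[h]\,u^1_h(k,x_h)=V(k).$$
\item[(b)] For $n\ne1$, the strategy $\mu^n$ maximises $\sum_h\nu[h]\,\mu^{-n}[h]\,z^n_h$ over $\nu\in\Delta(S_n)$.
\item[(c)] For $n\ne1$, $h\in H$ and every Borel map $\xi:X\to\Delta(I_n)$,
$$\int s[h]\,u^n_h\big(k,(\xi(x_h),x_h^{-n})\big)\,d\theta\le z^n_h .$$
\end{itemize}
If Player One has only one action, each $D_h$ can be taken to be a single point.

\head{Proof:} There are three steps.

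1) Fix a finite non-empty set $L\subset\R^I$ of announcements. We define a game $G_L$ with simultaneous moves, played by the members of $N$ and by one agent for each triple $(h,\ell,n)\in H\times L\times N$.

Player One chooses a probability $\vartheta$ on $K\times S_1\times L^H$ with marginal $p_0$; the points of this space are written $(k,s,(\ell_h))$. Each Player $n\ne1$ chooses $\mu^n\in\Delta(S_n)$. The agent $(h,\ell,n)$ chooses $x^n_{h,\ell}\in\Delta(I_n)$, so that the agents together define points $x_{h,\ell}\in X$. The payoffs are
\begin{align*}
&\int\sum_hs[h]\,\mu[h]\,u^n_h(k,x_{h,\ell_h})\,d\vartheta&&\mbox{to Player }n\in N,\\
&\ell\cdot x_{h,\ell}&&\mbox{to the agent }(h,\ell,1),\\
&\int_{\{\ell_h=\ell\}}s[h]\,u^n_h(k,x_{h,\ell})\,d\vartheta&&\mbox{to the agent }(h,\ell,n),\ n\ne1.
\end{align*}
With the weak topology on measures, all strategy sets are non-empty, convex and compact. Every payoff is jointly continuous and is concave in the variable of its owner. By the fixed point theorem of Fan (1952) and Glicksberg (1952), applied to the best reply correspondence, $G_L$ has a Nash equilibrium in these strategy sets.

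2) Take such an equilibrium. Put $D_h=\{x_{h,\ell}\mid\ell\in L\}$, and let $\theta$ be the image of $\vartheta$ under the map $(k,s,(\ell_h))\mapsto(k,s,(x_{h,\ell_h}))$. Player One can choose a best element of the finite set $S_1\times L^H$ as a Borel function of $k$. Her equilibrium payoff is therefore
\begin{equation}\label{opt}
\int\sum_hs[h]\,\mu[h]\,u^1_h(k,x_h)\,d\theta=\int V\,dp_0 .
\end{equation}
Property (b) is the equilibrium condition of Player $n$. To get (c), let each agent $(h,\ell,n)$ compare his choice with $\xi(x_{h,\ell})$, and add the inequalities over $\ell$. Finally, the condition of the agent $(h,\ell,1)$ says that $x_{h,\ell}$ satisfies (\ref{full}) for $\ell$.

If Player One has only one action, every non-empty compact subset of $X$ is full. Then we stop here, with $L=\{0\}$; property (a) follows from (\ref{opt}) because the integrand on the left is at most $V(k)$.

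3) Otherwise take finite sets $L_1\subseteq L_2\subseteq\cdots$ whose union is dense in $\R^I$. Let $\theta_j$, $\mu^n_j$, $D_{h,j}$ and $V_j$ be the objects of step 2 for $L_j$. After passing to a subsequence, $\theta_j\to\theta$ weakly, $\mu^n_j\to\mu^n$, and $D_{h,j}\to D_h$ in the Hausdorff metric. The marginal of $\theta$ on $K$ is $p_0$.

For $\ell\in\bigcup_jL_j$ and all large $j$, the set $D_{h,j}$ contains a point satisfying (\ref{full}). A cluster point of these points lies in $D_h$ and satisfies (\ref{full}). By compactness, the set of those $\ell$ for which $D_h$ contains such a point is closed. Hence $D_h$ is full.

The integral of $\dist(x_h,D_h)$ with respect to $\theta_j$ tends to $0$, so $x_h\in D_h$ holds $\theta$-almost surely. The functions $V_j$ converge uniformly to $V$, so (\ref{opt}) holds in the limit. As its left integrand is almost surely at most $V(k)$, we obtain (a).

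Property (b) passes to the limit, and so does (c) for continuous $\xi$. Every Borel map $X\to\Delta(I_n)$ is a limit of continuous ones in measure, with respect to the distribution of $x_h$ under $\theta$. By bounded convergence (c) holds for all Borel $\xi$.\eop

\head{Remarks:} a) If $K$ is finite and the $u^n_h(k,\cdot)$ are affine, $G_L$ is equivalent to the mixed extension of a finite game. Then the theorem of Nash (1950) suffices for step 1.

b) When Player One contemplates another announcement, the points $x_{h,\ell}$ stay fixed, although in equilibrium they depend on her strategy. In this sense she solves a myopic problem. The set of possible replies to an announcement is in general not convex. By letting agents choose the replies we avoid any need to convexify it.

c) The factor $\mu[h]$ is deliberately absent from the payoffs of the agents. Thus (c) also controls the histories that are reached only after a deviation of an uninformed player. This plays the role of the observation $(\ast)$ in \S4 of SST (2018).

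\section{Repeated Games with One Informed Player}

We keep the data of Section 3, but now the play goes on forever. The state is drawn according to $p_0$ and told to Player One alone, and all actions are observed. A behaviour strategy of Player $n\ne1$ assigns a mixed action to every finite history of action profiles. A behaviour strategy of Player One may depend also on $k$, in a Borel way. By Kuhn (1953) we may describe strategies with the help of private lotteries. For a profile $\sigma$ of strategies and $m>T$ let
$$U^n_m(\sigma)=\E_\sigma\,u^n_h(k,\varphi_m),$$
where $h$ is the history of the first $T$ stages.

\head{Definition.} Let $\epsilon\ge0$. A profile $\sigma$ is an {\em $\epsilon$-equilibrium} if
\begin{itemize}
\item[(E1)] under $\sigma$ the frequencies $\varphi_m$ converge almost surely, so that the limits $U^n(\sigma)=\lim_mU^n_m(\sigma)$ exist, and
\item[(E2)] $\limsup_mU^n_m(\tilde\sigma^n,\sigma^{-n})\le U^n(\sigma)+\epsilon$ for every $n$ and every strategy $\tilde\sigma^n$.
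\end{itemize}
An {\em equilibrium} is a $0$-equilibrium. It is {\em uniform} if for every $n$
$$\limsup_m\ \sup_{\tilde\sigma^n}U^n_m(\tilde\sigma^n,\sigma^{-n})\le U^n(\sigma).$$

Condition (E2) is the one used by SST (2018). In place of (E1) they ask only that expected payoffs converge. We ask for more because a non-linear utility has to be applied to the long run average that is actually realised.

Recall that a function $u$ is quasi-convex if all the sets $\{u\le c\}$ are convex.

\head{Theorem 2.} Assume that, for all $h$ and $k$, the function $u^1_h(k,\cdot)$ is quasi-convex and the functions $u^n_h(k,\cdot)$, $n\ne1$, are concave. Then the repeated game has a uniform equilibrium.

\head{Proof:} Take $D_h$, $\mu^n$ and $\theta$ from Theorem 1. We define a profile $\sigma$, compute its payoffs, and then examine the two kinds of deviation.

1) {\em The strategies.} For each $h$ fix a continuous map $\pi_h$ of $I_1^{\N}$ onto $D_h$. It exists because every non-empty compact metric space is a continuous image of the Cantor set, and $D_h$ is a point if $|I_1|=1$. The {\em code} of a point of $D_h$ is its lexicographically first preimage under $\pi_h$; this is a Borel function of the point.

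In state $k$, Player One draws $(s,x)$ from the conditional distribution $\theta(\,\cdot\mid k)$. By (a) we may assume that always $x_h\in D_h$ for all $h$. In the first $T$ stages she follows $s$, and Player $n\ne1$ follows $\mu^n$. Let $h$ be the resulting history.

Call the stages $T+j^2$, $j\ge1$, {\em message stages}, and all other stages after $T$ {\em ordinary}. At stage $T+j^2$ Player One plays the $j$th letter of the code of $x_h$, and the others play fixed actions. For an ordinary stage $t$, take the letters that she has actually played at the message stages so far, continue them with a fixed letter, and apply $\pi_h$. This gives a point $x(t)\in D_h$ known to all. By the uniform continuity of the maps $\pi_h$ there are numbers $\epsilon_t\to0$ such that
\begin{equation}\label{code}
\Vert x(t)-x_h\Vert\le\epsilon_t\qquad\mbox{whenever she sends the code of }x_h.
\end{equation}

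To each ordinary stage $t$ we assign a {\em prescribed} action profile, with unit vector $\hat e_t$. Let $R_t$ be the sum of $\hat e_{t'}-x(t')$ over the ordinary stages $t'\le t$. We let $\hat e_t$ be the first unit vector that minimises the scalar product with $R_{t-1}$. Then $R_{t-1}\cdot(\hat e_t-x(t))\le0$, and so
\begin{equation}\label{track}
\Vert R_t\Vert^2\le2t .
\end{equation}

At the ordinary stages the players use the prescribed profiles, up to the first ordinary stage $t^*$ at which somebody departs from them. Put $t^*=\infty$ if this never happens. If Player One departs at $t^*$, the others use the strategies of Lemma 1 for $D_h$ at all later stages, starting afresh. If she does not, she goes on with her message, and at each later ordinary stage $t$ every Player $n$ uses the mixed action $x(t)^n$. This defines $\sigma$.

The first $T$ stages, the message stages and the stage $t^*$ make up at most $T+\sqrt m+1$ of the first $m$ stages.

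2) {\em The payoffs.} Under $\sigma$ nobody departs, and (\ref{code}) and (\ref{track}) give $\varphi_m\to x_h$. So (E1) holds, and with (a) we get
$$U^1(\sigma)=\int V\,dp_0,\qquad U^n(\sigma)=\sum_h\mu[h]\,z^n_h\quad(n\ne1).$$
Below, $o(1)$ is a quantity that tends to $0$ as $m\to\infty$, uniformly over the deviations considered.

3) {\em Player One deviates.} Only she can be the first to depart. Whatever message she sends, all the points $x(t)$ lie in $C=\conv D_h$. If $t^*<m$, let $\varphi'$ be the vector of frequencies of the stages $t^*+1,\dots,m$. By (\ref{track}) and the convexity of $C$,
$$m\,\dist(\varphi_m,C)\le\sqrt2\,(T+\sqrt m+1)+\sqrt{2m}+(m-t^*)\dist(\varphi',C),$$
where the last term is absent if $t^*\ge m$. By Lemma 1, applied conditionally on the play up to $t^*$, this term has expectation at most $\sqrt{2m}$. Hence $\E\,\dist(\varphi_m,C)=o(1)$.

By quasi-convexity, $u^1_h(k,\cdot)\le y_h(k)$ on $C$. As the functions $u^1_h$ are bounded and uniformly continuous,
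$$U^1_m(\tilde\sigma^1,\sigma^{-1})\le\E\,y_h(k)+o(1).$$
In each state her play in the first $T$ stages is equivalent to a mixture of elements of $S_1$. Therefore $\E\,y_h(k)\le\int V\,dp_0=U^1(\sigma)$.

4) {\em Player $n\ne1$ deviates.} Now only he can be the first to depart, and Player One sends the code of $x_h$. Let $\xi_m\in\Delta(I_n)$ be the vector of frequencies of his own actions in the first $m$ stages. We claim that
\begin{equation}\label{prod}
\E\,\Vert\varphi_m-(\xi_m,x_h^{-n})\Vert=o(1).
\end{equation}
For $\gamma\in\R^I$ let $\Lambda\gamma$ be $\gamma$ minus the product of its marginal on $I_n$ with $x_h^{-n}$. The map $\Lambda$ is linear, its norm has a bound depending only on $I$, and it vanishes at all points $(\xi,x_h^{-n})$. The vector in (\ref{prod}) equals $\frac1m\sum_{t\le m}\Lambda e_t$.

By (\ref{code}) and (\ref{track}), the ordinary stages before $t^*$ contribute $O(\sqrt m+\sum_{t\le m}\epsilon_t)$ to this sum. At an ordinary stage $t>t^*$, the expectation of $e_t$ given $(k,s,x)$ and the past has the form $(\xi,x(t)^{-n})$. So the conditional expectation of $\Lambda e_t$ is $O(\epsilon_t)$. The differences between the $\Lambda e_t$ and their conditional expectations are bounded martingale differences, and their sum has expected norm $O(\sqrt m)$. The remaining stages contribute $O(T+\sqrt m)$. This proves (\ref{prod}).

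Let $\nu\in\Delta(S_n)$ be equivalent to his play in the first $T$ stages. Given $(k,s,x)$, the history $h$ has probability $s[h]\,\nu[h]\,\mu^{-n}[h]$. Given $h$ as well, the distribution of the later play depends only on $h$ and $x_h$. So the conditional expectation of $\xi_m$ is $\bar\xi_{m,h}(x_h)$ for some Borel map $\bar\xi_{m,h}:X\to\Delta(I_n)$. Using (\ref{prod}) and Jensen's inequality, then (c), and then (b), we obtain
\begin{align*}
U^n_m(\tilde\sigma^n,\sigma^{-n})
&\le\sum_h\nu[h]\,\mu^{-n}[h]\int s[h]\,u^n_h\big(k,(\bar\xi_{m,h}(x_h),x_h^{-n})\big)\,d\theta+o(1)\\
&\le\sum_h\nu[h]\,\mu^{-n}[h]\,z^n_h+o(1)\ \le\ U^n(\sigma)+o(1).
\end{align*}
So $\sigma$ is a uniform equilibrium.\eop

We return to the question of the introduction. A {\em Neyman game with utilities} $g^n:\R\to\R$ is given by stage payoffs $a^n(k,i)$, continuous in $k$, and by weights $\lambda^n_1,\dots,\lambda^n_T\ge0$ with sum $\lambda^n\le1$. It is the repeated game in which, for $h=(i_1,\dots,i_T)$,
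$$u^n_h(k,\gamma)=g^n\Big(\sum_{t=1}^T\lambda^n_t\,a^n(k,i_t)+(1-\lambda^n)\sum_{i\in I}\gamma(i)\,a^n(k,i)\Big).$$
Theorem 4 of SST (2018) concerns two players, finite $K$ and $g^1(t)=g^2(t)=t$.

\head{Theorem 3.} Let $g^n$, $n\in N$, be continuous and strictly increasing. The following are equivalent.
\begin{itemize}
\item[(i)] The function $g^n$ is concave for every uninformed player $n$.
\item[(ii)] Every Neyman game with these utilities has a uniform equilibrium.
\item[(iii)] Every Neyman game with these utilities, two states and at most two actions for each player has an $\epsilon$-equilibrium for every $\epsilon>0$.
\end{itemize}

\head{Proof:} An increasing function of an affine function is quasi-convex, and a concave function of an affine function is concave. So (i) implies (ii) by Theorem 2. Clearly (ii) implies (iii). If some $g^n$ with $n\ne1$ is not concave, let Player $n$ be the Player Two of Proposition 1 below, and give every other uninformed player a single action. Then (iii) fails.\eop

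\section{A counterexample and an application}

The example has two states and rests on the matrices
$$A^1=\begin{pmatrix}0&0\\-1&1\end{pmatrix},\qquad A^2=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}.$$
Player One chooses the top or the bottom row, and Player Two the left or the right column. Up to a change of units, he pays her the entry. Two features matter. In state 1 the top row gives her exactly $0$, and in the bottom row her payoffs in the two states are opposite.

\head{Proposition 1.} Let $g^1,g^2:\R\to\R$ be continuous and strictly increasing, with $g^2$ not concave. Then there are numbers $t_1,t_2$ and $\delta_1,\delta_2>0$, a probability $p_0$ on $\{1,2\}$, and $\epsilon,\lambda>0$ with the following property. No two-player Neyman game with these utilities and this $p_0$, with stage payoffs $t_1+\delta_1A^k$ and $t_2-\delta_2A^k$, and with $\lambda^1,\lambda^2\le\lambda$, has an $\epsilon$-equilibrium. This includes the case $T=0$.

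The units are chosen by means of the next lemma.

\head{Lemma 2.} Let $f:\R\to\R$ be continuous, strictly increasing and not concave. There are $t_0\in\R$ and $\delta,c>0$ such that $F(t)=(f(t_0+\delta t)-f(t_0))/c$ satisfies $F(t)\ge t$ on $[-1,1]$ and $F(t)>t$ on $(0,1]$.

\head{Proof:} On some compact interval, $f$ lies somewhere strictly below its chord. Let $b>0$ be the slope of the chord, and let $t_0$ be the largest point of the interval at which the chord exceeds $f$ by the greatest amount. It is an interior point. For $t$ near $0$ we have $f(t_0+t)-f(t_0)\ge bt$, strictly if $t>0$. Take $\delta$ small and $c=b\delta$.\eop

\head{Proof of Proposition 1:} It is enough to treat $T=0$. Indeed, for small $\lambda^1,\lambda^2$ the utilities differ uniformly by at most $\epsilon/4$ from those for $T=0$. Then an $\epsilon/2$-equilibrium of the weighted game is an $\epsilon$-equilibrium for $T=0$.

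1) {\em The constants.} Apply Lemma 2 to $g^2$. This gives $t_2$, $\delta_2$ and a function that we call $G$. Put
$$\kappa=\tfrac12\min_{0\le s\le1}\big(G(1-s)+2s-1\big).$$
The bracket exceeds $s$ for $s<1$ and equals $1$ for $s=1$, so $\kappa>0$. Taking $s=0$ shows that $G(1)\ge1+2\kappa$. Choose $d\in(0,1)$ with $G(d)\le\kappa/2$.

Next choose $t_1$ and $\delta_1$ so that $g(t)=g^1(t_1+\delta_1t)-g^1(t_1)$ satisfies
$$\beta:=\min_{|t|\le1}\big(g(t)+g(-t)\big)-g(-d)>0 .$$
If $g^1$ is not concave, Lemma 2 makes the minimum non-negative, while $g(-d)<0$. If $g^1$ is concave, it has a positive derivative at some point $t_1$, and any small $\delta_1$ will do.

Finally choose $\eta\in(0,1)$, and then $\rho\in(0,\frac12]$, so small that
\begin{equation}\label{choice}
g(\eta)+\frac{2\rho\,g(1)G(1)}{|G(-\eta)|}<\frac{\beta\kappa}{2G(1)} .
\end{equation}
Let state 2 have probability $\rho$.

Write $a^k_m$ for the average of the entries of $A^k$ along the first $m$ stages. After positive affine changes, the utilities in state $k$ are $g(a^k_m)$ and $G(-a^k_m)$. Suppose that there is an $\epsilon$-equilibrium for every $\epsilon>0$. From now on $o(1)$ refers to $\epsilon\to0$, with all the above constants fixed. Let $P^k$ be the distribution of the play in state $k$ under the $\epsilon$-equilibrium. By (E1), $a^k=\lim_ma^k_m$ exists $P^k$-almost surely. Put
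$$Y^k=\int g(a^k)\,dP^k,\qquad W^k=\int G(-a^k)\,dP^k .$$
By changing her strategy in state $k$ alone, Player One cannot obtain more than $Y^k+o(1)$ in that state. We will use twice that an event can be approximated in probability by events that depend on finitely many stages.

2) {\em In state 1, Player One almost never loses.} She can approximate the event $\{a^1<0\}$ in this way, and switch forever to the top row when the approximating event occurs. This gives her a payoff arbitrarily near to $\int\max(g(a^1),0)\,dP^1$. Hence $\max(-a^1,0)$ tends to $0$ in $P^1$-probability as $\epsilon\to0$. Since $G$ is continuous and increasing with $G(0)=0$,
\begin{equation}\label{w1}
W^1\le-|G(-\eta)|\,P^1(a^1>\eta)+o(1).
\end{equation}

3) {\em Player Two can obtain $\kappa\rho$.} Let $q_t$ be the conditional probability of state 1 after $t$ stages. It is determined by the history and by Player One's strategy. Put $q^*=(1+\kappa)/(2+\kappa)>\frac12$. Let Player Two play left when $q_t\ge q^*$, play right when $q_t\le\frac12$, and otherwise repeat his last action (left at the first stage). The martingale $q_t$ converges almost surely to the conditional probability $q$ of state 1 given the whole play. So his action is eventually constant. His expected utility at stage $m$ is the expectation of
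$$Z_m=q\,G(-a^1_m)+(1-q)\,G(-a^2_m).$$
Let $s$ be the frequency of the top row in the first $m$ stages. If he eventually plays left, then $q\ge\frac12$. Up to an error that vanishes as $m\to\infty$, $Z_m$ then equals
$$qG(1-s)+(1-q)G(2s-1)\ge(1-q)\big(G(1-s)+2s-1\big)\ge\kappa(1-q).$$
If he eventually plays right, then $q\le q^*$, and up to such an error $Z_m$ equals
$$qG(s-1)+(1-q)G(1)\ge-q+(1-q)(1+2\kappa)\ge\kappa(1-q).$$
The expectation of $1-q$ is $\rho$. By Fatou's lemma and (E2),
\begin{equation}\label{w}
(1-\rho)W^1+\rho W^2\ge\kappa\rho-o(1).
\end{equation}

4) {\em Two consequences.} As $W^2\le G(1)$ and $\rho\le\frac12$, (\ref{w}) gives $W^1\ge-2\rho G(1)-o(1)$. With (\ref{w1}) we get
\begin{equation}\label{upper}
Y^1\le g(\eta)+g(1)P^1(a^1>\eta)\le g(\eta)+\frac{2\rho\,g(1)G(1)}{|G(-\eta)|}+o(1).
\end{equation}
Also $W^1\le o(1)$ by (\ref{w1}), so (\ref{w}) gives $W^2\ge\kappa-o(1)$. Let $M$ be the event $\{a^2\le-d\}$. Since $W^2\le G(d)+G(1)P^2(M)$,
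\begin{equation}\label{mass}
P^2(M)\ge\frac{\kappa}{2G(1)}-o(1).
\end{equation}

5) {\em Player One imitates state 2.} Take an event $M'$, depending on the first $t$ stages for some $t$, with $P^2(M\triangle M')\le\epsilon$. Consider the following behaviour. For $t$ stages she uses her strategy of state 2, and if $M'$ occurs she plays the bottom row forever. Let $Q$ be the resulting measure on the plays in $M'$. It does not depend on the true state, and its total mass is $P^2(M')$.

She could do this in state 2, keeping to her strategy outside $M'$. Therefore
$$\limsup_m\int g(a^2_m)\,dQ\le\int_{M'}g(a^2)\,dP^2+o(1)\le g(-d)P^2(M')+o(1).$$
Under $Q$ the sum $a^1_m+a^2_m$ tends uniformly to $0$. By the definition of $\beta$,
$$\liminf_m\int\big(g(a^1_m)+g(a^2_m)\big)\,dQ\ge\big(\beta+g(-d)\big)P^2(M').$$
Subtracting, $\liminf_m\int g(a^1_m)\,dQ\ge\beta P^2(M')-o(1)$.

Now let her use this behaviour in state 1, switching forever to the top row if $M'$ does not occur. Outside $M'$ her utility tends to $0$. So by (\ref{mass})
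$$Y^1\ge\frac{\beta\kappa}{2G(1)}-o(1).$$
For small $\epsilon$ this contradicts (\ref{choice}) and (\ref{upper}).\eop

Our application is to the classical setting of risk neutral players and finitely many states. There Theorem 1 gives joint plans of a special kind, in which the uninformed players make best replies in the stage game.

\head{Corollary 1.} Let $K$ be finite, let $p_0\in\Delta(K)$, and let $a^n_k\in\R^I$ be the stage payoffs of Player $n$ in state $k$. There are $y\in\R^K$ and at most $|K|$ pairs $(v,x)\in\Delta(K)\times X$, with $p_0$ in the convex hull of the points $v$, such that
\begin{itemize}
\item[(i)] in each pair, for $n\ne1$, $x^n$ is a best reply to $x^{-n}$ for the payoffs $\sum_kv^ka^n_k$;
\item[(ii)] in each pair, $a^1_k\cdot x\le y^k$ for all $k$, with equality if $v^k>0$;
\item[(iii)] for all $q\in\Delta(K)$, $\ y\cdot q\ge\min_{x'\in X}\max_{\xi\in\Delta(I_1)}\sum_kq^k\,a^1_k\cdot(\xi,x'^{-1})$.
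\end{itemize}

\head{Proof:} Apply Theorem 1 with $T=0$ and $u^n(k,\gamma)=a^n_k\cdot\gamma$. We get a full menu $D$ and a probability $\theta$ on $K\times X$. Put $y^k=\max_{x\in D}a^1_k\cdot x$, and let $v(x)$ be the conditional distribution of $k$ given $x$. Almost every pair $(v(x),x)$ satisfies (ii), by (a). It satisfies (i) as well, by (c) applied to a Borel choice of best replies. The mean $p_0$ of $v(x)$ lies in the convex hull of the values taken on this set of full measure. By Carath\'eodory's theorem, $|K|$ of them suffice. For (iii), use (\ref{full}) with $\ell=\sum_kq^ka^1_k$, and note that $\ell\cdot x\le y\cdot q$ on $D$.\eop

With two players, (i) gives Player Two at least the value of his average game at $v$, and (iii) is the individual rationality of $y$. So these pairs form a joint plan equilibrium, and the existence theorem of SST (1995) follows. By Remark a), it has been obtained from Nash's theorem and compactness.

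A familiar example shows Player One acting on a payoff function that is not her own. Let her matrices be $\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$, with positive probabilities $p$ and $1-p$, and let the game be zero-sum. Take
$$D=\{(\xi,\tau)\mid\xi_1\tau_1\le(1-p)^2,\ \ \xi_2\tau_2\le p^2\}.$$
For every $\xi$ the admissible $\tau$ form an interval, which is non-empty because $(1-p)^2/\xi_1+p^2/\xi_2\ge1$. So $D$ is full, by Kakutani's theorem. In both states a best item is $\xi=\tau=(1-p,p)$, and there Player Two is indifferent. In this item Player One makes a best reply for the average of her two matrices, but for neither matrix separately.

The assumption that only one player has private information cannot simply be dropped, by the example of Sorin and Zamir (1985). Two other assumptions are less well understood. First, we do not know exactly which utilities of the frequencies can be allowed to the informed player in Theorem 2; quasi-convexity was used only to pass from $D_h$ to its convex hull. Second, Proposition 1 relies on (E1). If only expected utilities have to converge, the players can hold fresh lotteries on longer and longer blocks of stages, so that no long run average is ever realised. Concavity remains sufficient for that weaker kind of equilibrium, but we do not claim that it remains necessary.

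\section{References}

\begin{description}
\item Aumann, R. and Maschler, M. (1995), {\it Repeated Games with Incomplete Information}, with the collaboration of R. Stearns, M.I.T. Press.

\item Blackwell, D. (1956), An Analog of the Minimax Theorem for Vector Payoffs, {\it Pacific Journal of Mathematics} {\bf 6}, 1--8.

\item Castellon Koltun, G. B., Lehrer, E. and Solan, E. (2025), The Maxmin Value of Repeated Games with Incomplete Information on One Side and Tail-Measurable Payoffs, arXiv:2512.01581.

\item Fan, K. (1952), Fixed-Point and Minimax Theorems in Locally Convex Topological Linear Spaces, {\it Proceedings of the National Academy of Sciences} {\bf 38}, 121--126.

\item Friedman, J. (1971), A Non-cooperative Equilibrium for Supergames, {\it Review of Economic Studies} {\bf 38}, 1--12.

\item Glicksberg, I. (1952), A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points, {\it Proceedings of the American Mathematical Society} {\bf 3}, 170--174.

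\item Hart, S. (1985), Nonzero-Sum Two-Person Repeated Games with Incomplete Information, {\it Mathematics of Operations Research} {\bf 10}, 117--153.

\item Kuhn, H. (1953), Extensive Games and the Problem of Information, in {\it Contributions to the Theory of Games II}, Princeton University Press, 193--216.

\item Manelli, A. (1996), Cheap Talk and Sequential Equilibria in Signaling Games, {\it Econometrica} {\bf 64}, 917--942.

\item Milgrom, P. and Weber, R. (1985), Distributional Strategies for Games with Incomplete Information, {\it Mathematics of Operations Research} {\bf 10}, 619--632.

\item Nash, J. (1950), Equilibrium Points in $n$-Person Games, {\it Proceedings of the National Academy of Sciences} {\bf 36}, 48--49.

\item Neyman, A. (2026), Robust Optimization in Stochastic Games, arXiv:2611.01151.

\item Renault, J. (2000), On Two-Player Repeated Games with Lack of Information on One Side and State-Independent Signalling, {\it Mathematics of Operations Research} {\bf 25}, 552--572.

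\item Renault, J. (2001), 3-Player Repeated Games with Lack of Information on One Side, {\it International Journal of Game Theory} {\bf 30}, 221--245.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (1995), The Existence of Equilibria in Certain Games, Separation for Families of Convex Functions and a Theorem of Borsuk--Ulam Type, {\it Israel Journal of Mathematics} {\bf 92}, 1--21.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (2002), Equilibrium Existence and Topology in Some Repeated Games with Incomplete Information, {\it Transactions of the American Mathematical Society} {\bf 354}, 5005--5026.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (2018), Games of Incomplete Information and Myopic Equilibria, arXiv:1801.02444.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (2020), Myopic Equilibria, the Spanning Property, and Subgame Bundles, arXiv:2007.12876.

\item Sorin, S. (1983), Some Results on the Existence of Nash Equilibria for Non-Zero Sum Games with Incomplete Information, {\it International Journal of Game Theory} {\bf 12}, 193--205.

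\item Sorin, S. and Zamir, S. (1985), A 2-Person Game with Lack of Information on $1\frac12$ Sides, {\it Mathematics of Operations Research} {\bf 10}, 17--23.
\end{description}

\end{document}
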